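\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The optimal error exponent of reward balancing]{THE OPTIMAL ERROR EXPONENT OF REWARD BALANCING AND THE EXACT PRICE OF MODEL-FREE LEARNING}
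\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reward-balancing methods solve a discounted Markov decision process by reshaping its reward until the greedy policy is optimal. When each update uses a freshly sampled model, the process may end at a wrong policy. We determine how unlikely this can be made. Every problem instance has an information rate $\I$ that bounds the error exponent, per sample, of any consistent learning procedure. We construct a model-free reward-balancing law that attains $\I$ per expected sample, for every sampling distribution and almost every reward, and that never draws more than twice its nominal number of samples. Under a hard deadline it therefore attains $\I/2$. We prove that the fraction $1/2$ cannot be improved by any reward-balancing law, even with unlimited memory, nor by any one-pass algorithm whose memory is a small fraction of the size of the model. Planning with the averaged model attains $\I$, so the worst-case price of not storing the model is exactly a factor of two.
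\end{abstract}
\maketitle

\section{Introduction}
Potential-based shaping changes the reward of a Markov decision process (MDP) and leaves its advantages intact~\cite{ng}. Mustafin et al.~\cite{mustafin} turned this fact into a family of solvers, called reward-balancing methods, which shape the reward until an optimal policy can be read off greedily. Baroncini, Gharesifard and Notarstefano~\cite{bgn} described these methods as control systems whose state is the reward and whose input matrix is sampled anew at each step. They identified inputs that normalize the reward for every realization of the samples. Their simulations show that the choice of control law strongly affects the probability of ending at the optimal policy, and they leave open how far this probability can be raised. There are two obstacles. The error of each sample is written permanently into the reward, and a controller that keeps no model cannot return to earlier samples.

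The second obstacle is shared by all model-free methods, that is, methods whose memory is nearly linear in the number of state-action pairs. Their worst-case sample complexity is understood up to logarithmic factors~\cite{sidford,jin,modelfree}, and the minimax rate without memory constraints is known up to constants~\cite{zurek}. These bounds do not describe the difficulty of a given MDP. Instance-dependent guarantees for $Q$-learning hold up to constants and logarithms~\cite{khamaru}, or at the scale of the central limit theorem~\cite{li}. Exact exponential rates are classical in ranking and selection~\cite{glynn}, and related information quantities guide best-policy identification~\cite{marjani}, where the algorithms keep the empirical model. To our knowledge, no model-free method was known to attain the optimal error exponent of a general MDP, or even a fixed fraction of it.

\subsubsection*{Statement of Contributions.}
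We work in the sampling model of~\cite{bgn}, which contains the usual generative model. Let $\I$ be the relative entropy distance from the sampling distribution to the distributions that have a different optimal policy. No consistent procedure has an error exponent larger than $\I$ per sample.

Our first result is that reward balancing reaches this limit. We construct an admissible model-free law that always stops within $T$ samples, stops after about $T/2$ samples on average, and fails with probability $\exp(-T\I/2+o(T))$ (Theorem~\ref{th:main} and Corollary~\ref{cor:optimal}). The underlying bound is non-asymptotic, and the number of samples it requires grows only logarithmically with the size of the MDP.

Our second result is that the deadline cannot be shortened. With $T$ samples at most, no reward-balancing law guarantees more than half of $\I$ on all instances (Theorem~\ref{th:irreversible}). A law that knows the sampling distribution can attain all of it (Proposition~\ref{prop:known}).

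Our third result is that the same barrier holds for every one-pass algorithm with much less memory than the model occupies (Theorem~\ref{th:memory}). Together with Corollary~\ref{cor:bits}, this gives a separation between model-free and model-based learning with a sharp constant.

The law runs the method of~\cite{mustafin} at many time scales, and lets the runs vote before any of them acts on the reward. It relies on the fact that a sequence looks stationary at most scales. This idea comes from prediction of individual sequences~\cite{drucker,feige} and high-dimensional calibration~\cite{peng}. We apply it to the conditional laws in the entropy representation of rare events~\cite{dupuis}, which makes the number of scales independent of the dimension. Tests that rarely exceed a nominal length are studied in~\cite{lalitha}. Our memory bound uses the coding argument familiar from deterministic streaming~\cite{ams}.

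\subsubsection*{Organization.}
Section~\ref{sec:prelim} collects the probabilistic tools. Section~\ref{sec:framework} states the problem and the benchmark $\I$. Section~\ref{sec:law} constructs and analyzes the law, and Section~\ref{sec:limits} proves the matching limits.

\section{Notation and Probabilistic Preliminaries}\label{sec:prelim}
Inequalities between vectors are componentwise. The symbol $\norm{\cdot}$ denotes the maximum norm and the induced matrix norm. Logarithms are natural. We use the following standard properties of the relative entropy (see, e.g.,~\cite{dupuis}). For any laws $\prob,\Q$ and any event $A$,
\begin{equation}\label{eq:dp}
\KL{\Q}{\prob}\ge \Q(A)\log\frac1{\prob(A)}-\log2 .
\end{equation}
If $\bar\nu$ is the average of the laws $\nu_1,\dots,\nu_k$, then
\begin{equation}\label{eq:comp}
\frac1k\sum_{i=1}^k\KL{\nu_i}{\nu}=\KL{\bar\nu}{\nu}+\frac1k\sum_{i=1}^k\KL{\nu_i}{\bar\nu}.
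\end{equation}
Let $\prob=\nu^{\otimes T}$ and $\Q=\prob(\cdot\mid A)$, and let $\nu_t$ be the conditional law under $\Q$ of coordinate $t$ given the earlier ones. The chain rule gives
\begin{equation}\label{eq:chain}
\log\frac1{\prob(A)}=\E_\Q\sum_{t=0}^{T-1}\KL{\nu_t}{\nu}.
\end{equation}
For a law $\nu$ on row-stochastic matrices, $F_\nu$ denotes its mean. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\norm{F_{\nu'}-F_\nu}\le\sqrt{2\,\KL{\nu'}{\nu}} .
\end{equation}
Finally, consider $b$ martingale differences, each confined, given the past, to an interval of length one. By the Azuma--Hoeffding inequality, their average exceeds $\mu$ in absolute value with probability at most $2e^{-2b\mu^2}$.

\section{Reward Balancing under Model Sampling}\label{sec:framework}
\subsection{Reinforcement Learning Framework}
We follow the notation of~\cite{bgn}. The state space $\X$ has $n$ elements. The action space $\U$ has $m>n$ elements and is the disjoint union of the nonempty sets $\U_x$ of actions available at the states $x$. The matrix $S\in\{0,1\}^{m\times n}$ assigns to each action its state. A \emph{model} is a row-stochastic matrix $F\in\R^{m\times n}$. We fix a discount factor $\gamma\in(0,1)$ and set
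\[
H\coloneqq\frac1{1-\gamma},\qquad B_F\coloneqq\gamma F-S,\qquad \hmax(R)(x)\coloneqq\max_{u\in\U_x}R(u)
\]
for a reward $R\in\R^m$. Policies are deterministic and stationary, and a subscript $\pi$ selects the rows chosen by $\pi$. The value and the advantage of $\pi$ are
\[
V_\pi(F,R)\coloneqq(I_n-\gamma F_\pi)^{-1}R_\pi,\qquad \adv_\pi(F,R)\coloneqq R+B_FV_\pi(F,R).
\]
The advantage is linear in $R$ and does not change under $R\mapsto R+B_F\Delta$, for any $\Delta\in\R^n$. A policy $\pi$ is optimal if and only if $\adv_\pi\le0$. It is the only optimal policy if and only if $\adv_\pi$ is negative outside $\pi(\X)$. With $V^*$ the optimal value, the \emph{normal form} of $R$ is $\mathcal P_F(R)\coloneqq R+B_FV^*(F,R)$, and
\begin{equation}\label{eq:normal}
\mathcal P_F(R+B_F\Delta)=\mathcal P_F(R),\qquad \norm{V^*(F,R)}\le H\norm{\hmax(R)} .
\end{equation}
The inequality holds because the Bellman operator is a $\gamma$-contraction that maps $0$ to $\hmax(R)$.

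\subsection{Problem Statement}
An \emph{instance} consists of a reward $R_0\in[-1,0]^m$ and a law $\nu$ on models such that $(F_\nu,R_0)$ has a unique optimal policy $\pi^*$. The actions outside $\pi^*(\X)$ are called \emph{wrong}. The learner knows $R_0$ and receives independent samples $\hat F_0,\hat F_1,\dots$ from the unknown law $\nu$. The generative model is the case in which the rows of a sample are independent standard basis vectors.

\begin{definition}[\textbf{Reward-balancing laws}]\label{def:law}
A reward-balancing law with deadline $T$ chooses inputs $\Delta_t\in\R^n$ from $R_0$, the samples $\hat F_0,\dots,\hat F_{t-1}$ and an independent random seed. It updates
\[
R_{t+1}=R_t+\hat B_t\Delta_t,\qquad \hat B_t\coloneqq\gamma\hat F_t-S,
\]
until a stopping time $\tau\le T$. It is \emph{admissible} if $\hmax(R_t)\le\Delta_t\le0$ for every realization. It \emph{succeeds} if $\pi^*$ is the unique optimal policy of $(F',R_\tau)$ for every model $F'$, and it \emph{fails} otherwise.
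\end{definition}

Admissible inputs lie in the model-invariant admissible set of~\cite[Section 6.2]{bgn}. Success means that the normalization has gone far enough to settle the answer: completing it with any model returns $\pi^*$. Taking all rows of $F'$ equal shows that $\pi^*$ is then the greedy policy of $R_\tau$. Samples used only for prediction, as in scenario MPC, count as steps with zero input.

Our problem is to find the fastest possible decay of the probability of failure. For a model $F'$, let
\[
\gap(F')\coloneqq-\max_{u\text{ wrong}}\adv_{\pi^*}(F',R_0)(u).
\]

\begin{definition}[\textbf{Information rate}]
The information rate $\I\in[0,\infty]$ of an instance is the infimum of $\KL{\nu'}{\nu}$ over the instances $(R_0,\nu')$ whose optimal policy differs from $\pi^*$. For $\eps>0$, let
\[
\I_\eps\coloneqq\min\Bigl\{1/\eps,\ \inf\bigl\{\KL{\nu'}{\nu}:\gap(F_{\nu'})<\eps\bigr\}\Bigr\}\le\I .
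\]
The instance is \emph{regular} if $\I_\eps\to\I$ as $\eps\downarrow0$.
\end{definition}

Since $\gap$ is continuous and $\gap(F_\nu)>0$, inequality~\eqref{eq:pinsker} shows that $\I_\eps>0$ for small $\eps$. Regularity is a generic property.

\begin{lemma}\label{lem:regular}
For every $\nu$, Lebesgue-almost every $R_0$ gives a regular instance.
\end{lemma}
\begin{proof}
Choose a countable family $\mathcal Q\ni\nu$ of laws whose pairs $(F_{\nu'},\KL{\nu'}{\nu})$ are dense among all such pairs with finite entropy. For a fixed model, the rewards with several optimal policies lie in finitely many hyperplanes. Discard these hyperplanes for all members of $\mathcal Q$.

For a policy $\pi$, let $\phi_\pi(R)$ be the infimum of $\KL{\nu'}{\nu}$ over the laws for which $\adv_\pi(F_{\nu'},R)$ has a positive entry. This condition is open in $F_{\nu'}$, so the infimum may be restricted to $\mathcal Q$. Hence $\phi_\pi$ is measurable, and $\I=\phi_{\pi^*}(R_0)$ for the rewards not discarded.

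Let $e_\pi$ be the indicator of $\U\setminus\pi(\X)$. Adding $\eps e_\pi$ to $R$ adds $\eps e_\pi$ to $\adv_\pi$, so $\I_\eps=\min\{1/\eps,\phi_{\pi^*}(R_0+\eps e_{\pi^*})\}$. On each line of direction $e_\pi$ the function $\phi_\pi$ is monotone, and thus has countably many discontinuities. Fubini's theorem concludes the proof.
\end{proof}

The next bound is the classical change-of-measure argument (see, e.g.,~\cite{kaufmann}). It applies to arbitrary procedures, which draw $\tau$ samples and output a policy.

\begin{proposition}[\textbf{The benchmark}]\label{prop:benchmark}
Consider procedures indexed by $T$ such that, on every instance with reward $R_0$, the error probability $p_T$ tends to zero and $\E\tau\le(\rho+o(1))T$, where $\rho>0$. Then $\limsup_T-\frac1T\log p_T\le\rho\I$ on every such instance.
\end{proposition}
\begin{proof}
Let $(R_0,\nu')$ have an optimal policy other than $\pi^*$, and let $A$ be the event that the output is not $\pi^*$. Under $\nu'$ its probability tends to one. By Wald's identity, the relative entropy of the stopped observations is $\E_{\nu'}[\tau]\,\KL{\nu'}{\nu}$. Now apply~\eqref{eq:dp} and take the infimum over $\nu'$.
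\end{proof}

Planning with the average of $T$ samples errs only if that average has nonpositive gap. By Sanov's theorem it attains the exponent $\I$ on regular instances. It stores $mn$ numbers.

\section{Multiscale Reward Balancing}\label{sec:law}
\subsection{The Control Law}
Fix $\eps\in(0,1/10)$ and put $\sigma\coloneqq\eps^2/(64H^2)$. Let $K$ be the least positive integer with $1/K\le\sigma$ and $\gamma^K\le\sigma$, and set
\begin{equation}\label{eq:params}
\mu\coloneqq\frac{\eps}{96HK},\qquad L\coloneqq\Bigl\lceil\frac{4K^2}{\mu^2\eps^2\sigma}\Bigr\rceil,\qquad b_0\coloneqq\Bigl\lceil\frac1{\mu^2}\log\frac{2mK^2}{\eps\sigma}\Bigr\rceil .
\end{equation}
Assume for now that $T=bK^{L+1}$ with an integer $b\ge b_0$. For $0\le\ell\le L+1$, cut the time interval $[0,T)$ into consecutive \emph{blocks of level $\ell$}, of length $bK^\ell$. A block of positive level is the \emph{parent} of $K$ \emph{children} on the level below.

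On each block $J$ of level $1,\dots,L$ the controller performs a \emph{run} on a private copy $Z$ of the reward. The copy starts at $R_0$. At the start of each child $J'$ of $J$, the controller computes $y_{J'}\coloneqq\hmax(Z)$. For $t\in J'$ it then updates
\[
Z\leftarrow Z+\hat B_t\Delta^J_t,\qquad \Delta^J_t\coloneqq y_{J'}/|J'| .
\]
A run is thus $K$ steps of the full-output feedback of~\cite{mustafin,bgn}, with the children as mini-batches. Its final copy is its \emph{result} $Z_J$. Its \emph{ballot} and \emph{mass} are
\[
\mathcal C_J\coloneqq\{u\in\U:Z_J(u)>-\eps/2\},\qquad \omega_J\coloneqq\frac{|J|}{LT}.
\]
The masses of all runs sum to one, and each run has length at most $T/K$.

\begin{definition}[\textbf{The multiscale law}]\label{def:multiscale}
The controller keeps one counter per action, initially zero. At each time $t$ it proceeds as follows.
\begin{enumerate}[label=(\alph*)]
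\item For every run $J$ that has just ended, it adds $\omega_J$ to the counters of the actions in $\mathcal C_J$. An action is \emph{elected} once its counter reaches $1/2$.
\item To every run $J$ that is starting, in order of level, it assigns a weight $w_J$. If the preceding run on the same level has a ballot made only of elected actions, then $w_J\coloneqq\min\{\omega_J/\eps,\,1-W\}$, where $W$ is the total weight already assigned. Otherwise $w_J\coloneqq0$. The first run on each level has weight zero.
\item It applies to the reward the input $\Delta_t\coloneqq\sum_{J\ni t}w_J\Delta^J_t$.
\end{enumerate}
The law stops when the weights sum to one and all runs of positive weight have ended, or at time $T$, whichever comes first.
\end{definition}

Only $L$ runs are active at a time, so the controller stores $O(Lm)$ numbers. It uses each sample once, through $L$ matrix-vector products.

\begin{lemma}[\textbf{Admissibility}]\label{lem:admissible}
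For every realization, each result satisfies
\begin{equation}\label{eq:result}
-H\le Z_J\le0,\qquad \norm{\hmax(Z_J)}\le\gamma^K,
\end{equation}
and each $y_{J'}$ lies in $[-1,0]^n$. The multiscale law is admissible and keeps $R_t\in[-H,0]^m$. If the weights sum to one, then $R_\tau=\sum_Jw_JZ_J$.
\end{lemma}
\begin{proof}
Consider a child of length $k$ that starts from $Z\le0$, and let $y=\hmax(Z)$. Since $\hat F_ty\le0$ and $Z\le Sy$, the copy after $i$ steps is at most $(1-i/k)Sy$. It is therefore at most $Sy/k$ for $i<k$, and nonpositive for $i=k$.

During the child no entry falls by more than $\gamma\norm y$, and an action that attained the maximum in $y$ ends at $-\gamma\norm y$ or above. Thus $\norm y$ contracts by $\gamma$ from one child to the next, and no entry goes below $-1-\gamma H=-H$. This proves~\eqref{eq:result}.

By linearity, $R_t$ equals $(1-W)R_0$ plus the weighted sum of the current or final copies of the runs started so far. All these terms lie in $[-H,0]^m$ before weighting, and an active copy is at most $S\Delta^J_t$. Hence $R_t\le S\Delta_t\le0$, and the remaining claims follow.
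\end{proof}

For the analysis we let all runs continue until time $T$. A run is \emph{correct} if its ballot is $\pi^*(\X)$. By~\eqref{eq:result}, a ballot contains an action of every state, so a run is correct as soon as its ballot has no wrong action. Let $\iota$ be the total mass of the incorrect runs.

\begin{lemma}[\textbf{Election}]\label{lem:election}
For every realization, $\tau\le(\frac12+\iota+3\eps)T$. If $\iota<\frac12-2\eps$, then the weights sum to one and every run of positive weight follows a correct run.
\end{lemma}
\begin{proof}
If $\iota\ge\frac12-2\eps$, the bound follows from $\tau\le T$. Suppose that $\iota<\frac12-2\eps$. The counter of a wrong action never exceeds $\iota$, so no wrong action is elected. Hence only the successor of a correct run can have positive weight.

Let $t_1\coloneqq(\frac12+\iota+2\eps)T<T$. The runs that end by $t_1$ have mass at least $t_1/T-1/K$. The correct ones among them thus have mass at least $\frac12+\eps$. Let $t_0$ be the first time at which the completed correct runs have mass at least $\frac12$. From $t_0$ on, all of $\pi^*(\X)$ is elected.

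The correct runs that end in $[t_0,t_1]$ have mass greater than $\eps$. Each has a successor of equal mass, which passes the test in Definition~\ref{def:multiscale}(b). The weights therefore reach one by time $t_1$, and $\tau\le t_1+T/K\le t_1+\eps T$.
\end{proof}

\subsection{Rare Events across Time Scales}
Let $\Q$ be a law of the $T$ samples with finite entropy relative to $\prob=\nu^{\otimes T}$, and let $\nu_t$ be its conditional laws, as in~\eqref{eq:chain}. For a block $J$, define the random objects
\[
\nu_J\coloneqq\frac1{|J|}\sum_{t\in J}\nu_t,\qquad F_J\coloneqq F_{\nu_J},\qquad D\coloneqq\frac1T\sum_{t=0}^{T-1}\KL{\nu_t}{\nu}.
\]
A block $P$ of level at least two is \emph{steady} if each of its $K^2$ grandchildren $J'$ satisfies
\begin{equation}\label{eq:steady}
\KL{\nu_{J'}}{\nu_P}\le\frac{\mu^2}2,\qquad \Bigl\|\frac1{|J'|}\sum_{t\in J'}(\hat F_t-F_{\nu_t})\,y_{J'}\Bigr\|_\infty\le\mu .
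\end{equation}
It is \emph{misleading} if $\gap(F_P)<\eps$. Let $\alpha$ be the mass of the runs whose parent is not steady, and let $\beta$ be the mass of the runs whose parent is misleading.

\begin{lemma}[\textbf{Runs in a steady block}]\label{lem:steady}
If the parent $P$ of a run $J$ is steady, then
\[
\norm{Z_J-\mathcal P_{F_P}(R_0)}\le\eps/8 .
\]
Consequently, $\iota\le\alpha+\beta$.
\end{lemma}
\begin{proof}
Summing the updates over the children $J'$ of $J$ gives $Z_J=R_0+B_{F_P}\sum_{J'}y_{J'}+e$, where
\[
e=\gamma\sum_{J'}\Bigl[\frac1{|J'|}\sum_{t\in J'}(\hat F_t-F_{\nu_t})y_{J'}+(F_{J'}-F_P)y_{J'}\Bigr].
\]
By~\eqref{eq:pinsker} and~\eqref{eq:steady}, $\norm e\le2\mu K=\eps/(48H)$. By~\eqref{eq:normal}, the normal forms of $R_0$ and $Z_J-e$ under $F_P$ coincide. Using $\norm{B_{F_P}}\le2$, together with~\eqref{eq:normal} and~\eqref{eq:result}, we obtain
\[
\norm{Z_J-\mathcal P_{F_P}(R_0)}\le\norm e+2H\bigl(\gamma^K+\norm e\bigr)\le3H\norm e+2H\sigma\le\eps/8 .
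\]
If $P$ is also not misleading, then $\pi^*$ is optimal for $F_P$ and the normal form is at most $-\eps$ on wrong actions. The run is then correct.
\end{proof}

The next lemma is the central estimate. Drift at different scales costs entropy additively, so a rare event of bounded exponent can disturb only a small fraction of the scales. At the other scales, it can mislead a run only by paying the full rate $\I_\eps$.

\begin{lemma}[\textbf{Entropy budget}]\label{lem:budget}
We have $\beta\,\I_\eps\le D$ and $\E_\Q\alpha\le\eps\sigma+\eps^2\sigma\,\E_\Q D$.

Moreover, let $\theta\in(0,1]$ and let $A$ be an event of positive probability. Suppose that, for $\Q=\prob(\cdot\mid A)$, almost surely either $\alpha>\sigma$ or $\beta\ge\theta$. Then
\[
\prob(A)\le\exp\bigl(-(1-2\eps)\,\theta\,T\I_\eps\bigr).
\]
\end{lemma}
\begin{proof}
Let $D_\ell$ be the average of $\KL{\nu_J}{\nu}$ over the blocks of level $\ell$. By~\eqref{eq:comp}, $D\ge D_0\ge\dots\ge D_{L+1}\ge0$, and $D$ is almost surely finite. A misleading block has $\KL{\nu_P}{\nu}\ge\I_\eps$. Hence $\beta\,\I_\eps\le\frac1L\sum_{\ell=1}^LD_{\ell+1}\le D$.

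Let $f_\ell$ be the fraction of blocks of level $\ell+1$ that violate the first condition in~\eqref{eq:steady}. Applying~\eqref{eq:comp} to the grandchildren of each block gives $D_{\ell-1}-D_{\ell+1}\ge f_\ell\,\mu^2/(2K^2)$. The sum over $\ell$ telescopes, so
\[
\frac1L\sum_{\ell=1}^Lf_\ell\le\frac{2K^2(D_0+D_1)}{\mu^2L}\le\frac{4K^2D}{\mu^2L}\le\eps^2\sigma D .
\]
For the second condition, note that $y_{J'}\in[-1,0]^n$ is fixed before $J'$ starts. Each coordinate of $(\hat F_t-F_{\nu_t})y_{J'}$ is thus a martingale difference under $\Q$, confined to an interval of length one. A given block violates the condition with probability at most $2mK^2e^{-2b\mu^2}\le\eps\sigma$. This proves the bound on $\E_\Q\alpha$.

For the last claim, \eqref{eq:chain} gives $\prob(A)=\exp(-T\,\E_\Q D)$. If $\E_\Q D>1/\eps$, we are done, because $\I_\eps\le1/\eps$. Otherwise $\E_\Q\alpha\le2\eps\sigma$, so $\Q(\alpha>\sigma)\le2\eps$. Then $\E_\Q D\ge\I_\eps\,\E_\Q\beta\ge(1-2\eps)\theta\,\I_\eps$.
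\end{proof}

\subsection{Optimality}
For a general deadline $T\ge b_0K^{L+1}$, we run the law on the largest multiple $T'\le T$ of $K^{L+1}$. Since $b_0\ge1/\eps$, we have $T'\ge(1-\eps)T$.

\begin{theorem}[\textbf{Error exponent of the multiscale law}]\label{th:main}
For every $\gamma\in(0,1)$ and $\eps\in(0,1/10)$ there are constants $L$ and $C$, depending only on $\gamma$ and $\eps$, such that the following holds for all $T\ge C\log m$. The multiscale law is admissible, stores $O(Lm)$ numbers and stops at a time $\tau\le T$. On every instance,
\begin{equation}\label{eq:main}
\prob(\text{failure})\le\exp\Bigl(-\bigl(\tfrac12-5\eps\bigr)T\I_\eps\Bigr).
\end{equation}
If $\gap(F_\nu)\ge\eps$, then also $\E\tau\le(\frac12+4\eps)T$.
\end{theorem}
\begin{proof}
By~\eqref{eq:params}, $b_0K^{L+1}\le C\log m$ for some $C=C(\gamma,\eps)$. Admissibility is Lemma~\ref{lem:admissible}. Let $A$ be the event of failure, which we may assume to have positive probability, and let $\Q=\prob(\cdot\mid A)$. We show that the law succeeds whenever
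\[
\alpha\le\sigma\qquad\text{and}\qquad\beta<\tfrac12-3\eps .
\]
In that case $\iota<\frac12-2\eps$ by Lemma~\ref{lem:steady}. By Lemmas~\ref{lem:admissible} and~\ref{lem:election}, $R_\tau=\sum_Jw_JZ_J$ is a convex combination of results of runs that follow correct runs.

Call a run of positive weight \emph{sound} if its parent is steady and it is not the first child of that parent. A sound run and its predecessor share a steady parent, so their results differ by at most $\eps/4$, by Lemma~\ref{lem:steady}. The predecessor is correct, and hence $Z_J\le-\eps/4$ on wrong actions. By~\eqref{eq:result}, this forces $Z_J\ge-\sigma$ on $\pi^*(\X)$.

Since $w_J\le\omega_J/\eps$, the other runs have total weight
\[
w\le\frac{\alpha+1/K}{\eps}\le\frac{\eps}{32H^2},
\]
and their results lie in $[-H,0]^m$. Therefore
\begin{align*}
R_\tau(u)&\le-(1-w)\frac\eps4\le-\frac\eps8&&\text{for wrong }u,\\
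0\ge R_\tau(u)&\ge-\sigma-wH\ge-\frac{\eps}{16H}&&\text{for }u\in\pi^*(\X).
\end{align*}
For every model $F'$, the second line gives $-\eps/16\le V_{\pi^*}(F',R_\tau)\le0$. The first line then gives $\adv_{\pi^*}(F',R_\tau)\le-\eps/16$ on wrong actions. This is success.

Lemma~\ref{lem:budget} thus applies with $\theta=\frac12-3\eps$ and horizon $T'$. It yields~\eqref{eq:main}, because $(1-\eps)(1-2\eps)(\frac12-3\eps)\ge\frac12-5\eps$.

For the expected time, take $\Q=\prob$. Then $D=0$, and $\beta=0$ since $F_P=F_\nu$ for every block. Lemmas~\ref{lem:steady} and~\ref{lem:budget} give $\E\iota\le\eps\sigma$, and Lemma~\ref{lem:election} concludes the proof.
\end{proof}

\begin{corollary}[\textbf{Instance optimality}]\label{cor:optimal}
Let $\eps=\eps_T$ tend to zero slowly enough that $T\ge C(\gamma,\eps_T)\log m$ for large $T$. Then, on every regular instance,
\[
\E\tau\le\bigl(\tfrac12+o(1)\bigr)T,\qquad \lim_{T\to\infty}-\frac1T\log\prob(\text{failure})=\frac\I2 .
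\]
No consistent procedure that obeys this bound on $\E\tau$ on all instances has a larger exponent on any regular instance.
\end{corollary}
\begin{proof}
On every instance, $\gap(F_\nu)\ge\eps_T$ for large $T$, and $\I_{\eps_T}$ has a positive limit. By Theorem~\ref{th:main}, the law with its greedy policy as output meets the hypotheses of Proposition~\ref{prop:benchmark} with $\rho=\frac12$. The proposition bounds the exponent from above, and~\eqref{eq:main} bounds it from below.
\end{proof}

The number $L$ of copies is at most $\log_2T$, and it can be made to grow as slowly as desired. The saving in memory does not depend on exact real arithmetic.

\begin{corollary}[\textbf{Finite memory}]\label{cor:bits}
For $T\ge C\log m$, a one-pass procedure with $O_{\gamma,\eps}(m\log T)$ bits of memory outputs $\pi^*$ from $T$ samples, with error probability at most the right-hand side of~\eqref{eq:main}.
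\end{corollary}
\begin{proof}
Keep only the copies and the counters, perform all runs, and output in each state an action with the largest counter. Round each copy after every step to a grid of mesh $q=\eps/(8\cdot3^KT)$. The update over one child is $3$-Lipschitz in the copy, and rounding adds at most $Tq$ to it. Rounded and exact results thus differ by at most $3^KTq=\eps/8$.

By Lemma~\ref{lem:steady}, a run whose parent is steady and not misleading has a rounded result of at most $-3\eps/4$ on wrong actions and at least $-\eps/4$ on $\pi^*(\X)$. It is therefore still correct. An error then requires $\alpha+\beta\ge\frac12$, and Lemma~\ref{lem:budget} applies as in Theorem~\ref{th:main}.
\end{proof}

\section{Fundamental Limits under a Deadline}\label{sec:limits}
We now show that the fraction $1/2$ in~\eqref{eq:main} is the best possible, for two separate reasons. Fix $\delta\in(0,1/4)$. Since $(\frac12+\delta)(1-\delta)>\frac12$, we can choose $\eta\in(0,\frac12)$ so small that $\Lambda\coloneqq(1-\delta)\log(1/\eta)-\log2$ satisfies
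\begin{equation}\label{eq:eta}
16^{-T}\eta^{T/2}\ge\exp\bigl(-(\tfrac12+\delta)T\Lambda\bigr)\qquad\text{for all }T.
\end{equation}
We will use the following consequence of~\eqref{eq:dp}.
\begin{enumerate}[label=$(\ast)$]
\item Suppose that an event has probability $\eta$ under $\nu$, and that every $\nu'\ll\nu$ giving it probability at most $1-\delta$ has $\gap(F_{\nu'})\ge\eps$. If $\eps\le1/\Lambda$, then $\I_\eps\ge\Lambda$.
\end{enumerate}

Both constructions have a state $o$ with two actions $u_0,u_1$, and one action in every other state. No transition enters $o$. For $|z|\le\frac12$, we write $[z]$ for an absorbing state with reward $(1-\gamma)z$, and hence value $z$. All other rewards are zero, and $u_0$ leads to $[0]$. Subtracting $\frac12$ from all rewards moves them into $[-1,0]$ and changes no advantage. We write $d$ for the advantage of $u_1$ with respect to the policy that plays $u_0$. The gap equals $d$ if $\pi^*(o)=u_1$, and $-d$ otherwise.

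\subsection{The Price of Irreversibility}
\begin{theorem}[\textbf{Limit for all reward-balancing laws}]\label{th:irreversible}
For every $\gamma\in(0,1)$ and $\delta\in(0,1/4)$ there are $\eps>0$ and two generative-model instances, with six states and a common reward, that have the following property. For every even $T$, every reward-balancing law with deadline $T$, admissible or not, satisfies
\[
\prob(\text{failure})\ge\exp\bigl(-(\tfrac12+\delta)T\I_\eps\bigr)
\]
on at least one of them.
\end{theorem}
\begin{proof}
Let $c=\delta/4$ and $\eps=\min\{\gamma^2c^2,1/\Lambda\}$. The states are $o$, $a$, $[0]$, $[\frac12]$, $[-c]$ and $[\gamma c^2]$. Consider three deterministic models.
\begin{center}
\begin{tabular}{c|ccc}
 & $F_1$ & $F_2$ & $F_3$\\ \hline
successor of $u_1$ & $a$ & $[\gamma c^2]$ & $[\gamma c^2]$\\
successor of $a$ & $[-c]$ & $[-c]$ & $[\frac12]$
\end{tabular}
\end{center}

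The law $\nu^-$ returns $F_2$ with probability $\eta$ and $F_1$ otherwise. If $\nu'\ll\nu^-$ gives $F_2$ a probability $\lambda\le1-\delta$, then
\[
d=\gamma^2c\bigl(\lambda c-(1-\lambda)\bigr)\le-\gamma^2c^2 .
\]
So $u_0$ is optimal under $\nu^-$, and $\I_\eps\ge\Lambda$ by~$(\ast)$.

Under $\nu^+$ the two rows are independent. The action $u_1$ leads to $a$ or $[\gamma c^2]$ with equal probabilities. The state $a$ leads to $[-c]$ with probability $\eta$, and to $[\frac12]$ otherwise. If $\nu'\ll\nu^+$ gives the transition to $[-c]$ a probability at most $1-\delta$, then $a$ has value at least $\gamma(\delta/2-c)=\gamma c$. Both successors of $u_1$ then have value at least $\gamma c^2$, and $d\ge\gamma^2c^2$. So $u_1$ is optimal under $\nu^+$, and again $\I_\eps\ge\Lambda$.

Fix the seed of the law, and set its inputs to zero after it stops. Let $R'$ be the reward after $T/2$ samples equal to $F_1$. The models $F_2$ and $F_3$ differ only at $a$, which neither of them reaches from $o$. The pairs $(F_2,R')$ and $(F_3,R')$ therefore have the same advantage $d'$ at $u_1$.

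If the remaining samples all equal $F_i$, with $i\in\{2,3\}$, then $R_T-R'$ lies in the image of $B_{F_i}$. The advantage of $u_1$ in $(F_i,R_T)$ is thus still $d'$, whatever the inputs. If $d'\ge0$, the law fails for $\nu^-$ on the sequence that continues with $F_2$. If $d'\le0$, it fails for $\nu^+$ on the sequence that continues with $F_3$.

One of the two cases has probability at least $\frac12$ over the seed. Each sequence has probability at least $(\eta/8)^{T/2}$ under its law. The claim follows from~\eqref{eq:eta}.
\end{proof}

The loss arises because the controller must act before it knows the answer. The next result solves, at the exponential scale, the stochastic control problem in which $\nu$ is given.

\begin{proposition}[\textbf{Optimal value for a known sampling law}]\label{prop:known}
Fix a regular instance. Let $p_T$ be the infimum of the failure probability over the admissible laws with deadline $T$ that keep $\norm{R_t}\le H$ and may depend on $\nu$. Then $-\frac1T\log p_T\to\I$.
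\end{proposition}
\begin{proof}
Run the multiscale law with the set of elected actions fixed to $\pi^*(\X)$ from the start. Only successors of correct runs receive weight. The last runs of the levels have total mass at most $1/K\le\eps$, so the weights sum to one whenever $\iota<1-2\eps$. The proof of Theorem~\ref{th:main} now applies with $\theta=1-3\eps$. Letting $\eps\to0$ gives $\liminf-\frac1T\log p_T\ge\I$.

Conversely, let $(R_0,\nu')$ be an instance with another optimal policy and $\KL{\nu'}{\nu}<\infty$. For some wrong $u$, the process $X_t=\adv_{\pi^*}(F_{\nu'},R_{t\wedge\tau})(u)$ starts at $X_0>0$. Under $\nu'$ it is a martingale, since the advantage is linear in the reward and vanishes on the image of $B_{F_{\nu'}}$. It is bounded by $3H^2$. Hence, under $\nu'$, every law has $X_T>0$, and so fails, with probability at least $X_0/(3H^2)$.

For any $\kappa>0$, the log-likelihood ratio of the $T$ samples is at most $T(\KL{\nu'}{\nu}+\kappa)$ with $\nu'$-probability tending to one. It follows that
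\[
p_T\ge\Bigl(\frac{X_0}{3H^2}-o(1)\Bigr)e^{-T(\KL{\nu'}{\nu}+\kappa)} .
\]
Taking the infimum of the exponent over $\nu'$ and $\kappa$ concludes the proof.
\end{proof}

\subsection{The Price of Not Storing the Model}
A \emph{one-pass procedure with $M$ bits} keeps one of at most $2^M$ memory states between samples. Its next memory state is an arbitrary function of the current one, the time, the new sample and a random seed. Its output is a function of the last memory state and the seed. Neither the seed nor the reward counts toward the memory.

\begin{theorem}[\textbf{Limit for all model-free procedures}]\label{th:memory}
For every $\gamma\in(0,1)$ and $\delta\in(0,1/4)$ there is $\eps>0$ with the following property. Let $k\ge1$, $n=3k+6$ and $m=n+1$, and let $T\ge k^2$ be even. For every one-pass procedure with $k^2/8$ bits and $T$ samples, there is an instance with $n$ states and $m$ actions on which $\I_\eps\ge\Lambda$ and the procedure errs with probability at least
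\[
\exp\bigl(-(\tfrac12+\delta)T\Lambda\bigr)\ge\exp\bigl(-(\tfrac12+\delta)T\I_\eps\bigr).
\]
On the same instance, planning with the averaged model errs with probability at most $e^{-T\Lambda}$.
\end{theorem}
\begin{proof}
Let $c=\gamma^2\delta^2/8$ and $\eps=\min\{\gamma^2\delta^2c,1/\Lambda\}$. The states are $o$, the absorbing states $[0]$, $[\pm c]$, $[\pm\frac12]$, and states $a_i$, $z_{j,0}$, $z_{j,1}$ for $1\le i,j\le k$.

A Hamming ball of radius $k/4$ holds at most a fraction $e^{-k/8}$ of $\{0,1\}^k$, by Hoeffding's inequality. A greedy choice thus gives a code with at least $e^{k/8}$ words and distance at least $k/4$. For a $k\times k$ matrix $\xi$ whose rows are codewords, define a model $F^\xi$ as follows:
\begin{enumerate}[label=$\rhd$]
\item $u_1$ leads to $[-c]$, and every $z_{j,0}$ and $z_{j,1}$ leads to $[0]$;
\item $a_i$ leads to $z_{j,\xi_{ij}}$, with $j$ uniformly distributed.
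\end{enumerate}
For $\xi\ne\xi'$, let $i$ be the first row in which they differ, and let $\rho\ge\frac14$ be the fraction of differing entries in that row. Define a model $G=G^{\xi,\xi'}$ as follows:
\begin{enumerate}[label=$\rhd$]
\item $u_1$ leads to $a_i$, and all of $a_1,\dots,a_k$ lead to $[c]$;
\item if $\xi_{ij}\ne\xi'_{ij}$, then $z_{j,\xi_{ij}}$ leads to $[\frac12]$ and $z_{j,\xi'_{ij}}$ leads to $[-\frac12]$;
\item if $\xi_{ij}=\xi'_{ij}$, then $z_{j,0}$ and $z_{j,1}$ lead to $[0]$.
\end{enumerate}
In the models $(1-\lambda)F^\xi+\lambda G$ and $(1-\lambda)F^{\xi'}+\lambda G$, the advantage of $u_1$ is $d_+(\lambda)$ and $d_-(\lambda)$, respectively, where
\[
d_\pm(\lambda)=\gamma\Bigl[-(1-\lambda)c+\gamma\lambda^2c\pm\tfrac12\gamma^2\rho\,\lambda^2(1-\lambda)\Bigr].
\]
For $\lambda\ge\delta$, the last term is at least as large in size as the first, so $d_+(\lambda)\ge\gamma^2\delta^2c$. For $\lambda\le1-\delta$, it is at least as large in size as the second, so $d_-(\lambda)\le-\gamma\delta c$.

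Let $\nu^+$ return $F^\xi$ with probability $\eta$ and $G$ otherwise. Let $\nu^-$ return $G$ with probability $\eta$ and $F^{\xi'}$ otherwise. Then $u_1$ is optimal under $\nu^+$, $u_0$ is optimal under $\nu^-$, and both instances have $\I_\eps\ge\Lambda$ by~$(\ast)$. The averaged model gives a wrong answer only if the rare sample has frequency above $1-\delta$. This has probability at most $2^T\eta^{(1-\delta)T}=e^{-T\Lambda}$.

Now fix the seed of the procedure. There are at least $e^{k^2/8}>2^{k^2/8}$ matrices $\xi$. Hence, for some $\xi\ne\xi'$, the memory is the same after $T/2$ copies of $F^\xi$ as after $T/2$ copies of $F^{\xi'}$. Complete both sequences with $T/2$ copies of $G^{\xi,\xi'}$. The outputs coincide, so the procedure errs for $\nu^+$ on the first sequence or for $\nu^-$ on the second. Each sequence has probability $(\eta(1-\eta))^{T/2}$ under its law.

There are at most $2^{2k^2+1}$ choices of $(\xi,\xi',\pm)$. Averaging over the seed, one of these instances has error probability at least
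\[
2^{-2k^2-1}(\eta/2)^{T/2}\ge16^{-T}\eta^{T/2},
\]
where we used $T\ge k^2$. The claim follows from~\eqref{eq:eta}.
\end{proof}

The constants $\eps$ and $\Lambda$ in Theorem~\ref{th:memory} do not depend on $n$, and the theorem remains true if $\eps$ is decreased. It therefore covers the same regime as Corollary~\ref{cor:bits}, for instance $T\ge n^2$ polynomial in $n$ and $n\to\infty$. In that regime $O(m\log m)$ bits secure half of the optimal exponent on every instance, up to the tolerance $\eps$, while guaranteeing any larger fraction takes $\Omega(mn)$ bits.

\begin{remark}
Three limitations should be noted. The constant $C$ in Theorem~\ref{th:main} is exponential in a polynomial of $H/\eps$, so the law identifies the attainable exponent but is not tuned for small budgets. We assume throughout that the optimal policy is unique. Finally, Theorem~\ref{th:memory} uses samples with dependent rows, as the model of~\cite{bgn} allows. Theorems~\ref{th:main} and~\ref{th:irreversible} also apply to the generative model, but we do not know whether the memory barrier holds there with constants independent of $n$.
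\end{remark}

\end{document}
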